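# Nearly Tight Sparsification of Hypergraphs over Every Metric Space by a Single Sampling Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral hypergraph sparsifiers preserve the energy of real-valued vertex labelings. We study labelings with values in an arbitrary metric space $X$, where a hyperedge contributes its weight times the $q$th power of its diameter, for a fixed $q\ge1$. Our main contribution is one randomized polynomial-time algorithm that never looks at $X$ and is nearly optimal for each $X$. If all weighted $n$-vertex *graphs* have sparsifiers with $s$ edges and distortion $D$ over $X$, then, given a budget of $s\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ hyperedges, it sparsifies any undirected $n$-vertex *hypergraph* with distortion $(1+O(\varepsilon))D$ with high probability.

We determine the resulting size in two basic cases. For $X=L_p$ with fixed $1\le p<\infty$, error $1\pm\varepsilon$ is achieved with $\tilde O(n/\varepsilon^{\max\{2,p,q\}})$ hyperedges, regardless of dimension and rank. This is tight up to logarithmic factors when $\varepsilon^{-\max\{2,p,q\}}\le n$. For all metrics at once and fixed $\varepsilon$, $\tilde O(n^{1+1/k})$ hyperedges preserve the energy within a factor of $(1+\varepsilon)(2k-1)^q$ in each direction, which is nearly optimal under Erdős's girth conjecture. In particular, undirected graphs have multicommodity flow sparsifiers with the size–stretch trade-off of spanners, up to logarithmic factors in the size and $1+\varepsilon$ in the congestion.

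## 1 Introduction

Let $H=(V,F,z)$ be an undirected hypergraph with $n$ vertices, $m$ hyperedges, positive weights $z_f$, and rank $r=\max_{f\in F}|f|$. Fix $q\ge1$. For a metric space $(X,d_X)$, the *energy* of a map $x\colon V\to X$ is
$$Q_H(x)=\sum_{f\in F}z_f\max_{u,v\in f}d_X(x_u,x_v)^q .$$
A *sparsifier* of $H$ is a reweighted sub-hypergraph $\tilde H$. It has *distortion* at most $D$ over $X$ if there are $0<a\le b\le Da$ with
$$a\,Q_H(x)\le Q_{\tilde H}(x)\le b\,Q_H(x)\qquad\text{for all }x\colon V\to X. \tag{1}$$
It is an *$\varepsilon$-sparsifier* over $X$ if (1) holds with $a=1-\varepsilon$ and $b=1+\varepsilon$.

Several familiar problems are instances of (1).

- The case $X=\mathbb R$, $q=2$ is spectral sparsification [SY19].
- When all distances in $X$ equal one, the energies are the multiway cuts [Qua24].
- When $X$ is a Hilbert space and $q=2$, the energy is the objective of semidefinite relaxations of hypergraph expansion [CLTZ18].
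- For graphs with $q=1$, allowing all metrics is dual to preserving multicommodity flows.

The real-valued case is well understood. Nearly linear spectral sparsifiers were obtained in [KKTY21] and improved in [JLS23, Lee23, LZ26]. For graphs and $q=2$, such results extend to Hilbert space by summing over coordinates. That argument fails for hypergraphs, because a maximum does not commute with a sum. It also fails for graphs when $X=L_p$ and $p\ne q$. Treating a map into $\mathbb R^d$ as a vector in $\mathbb R^{nd}$ and applying general results on sums of norms [JLLS23] costs a factor of $d$.

Our starting point is the work of Oko, Sakaue, and Tanigawa [OST23]. They sparsified directed hypergraphs to $\tilde O(n^2/\varepsilon^2)$ hyperarcs using a coreset that reserves separate heavy hyperarcs for each vertex pair. (Here $\tilde O$ hides powers of $\log(n/\varepsilon)$.) They also extended the spanner-based method of Koutis and Xu [KX16] to undirected hypergraphs, at a cost of $r^3$, and argued that this combinatorial approach should be broadly useful. Their undirected analysis passes through effective resistances. Yet a short path in a spanner bounds a distance in every metric space. This suggests a question: *can sampling based on spanners attain the best possible sparsifier size for every target space, without a polynomial dependence on the rank?*

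### 1.1 Main Results and Idea

The answer is yes, up to $\mathrm{poly}(\varepsilon^{-1}\log n)$ factors. Let $s_X(n,D)$ be the least $s$ such that every weighted graph on $n$ vertices has a sparsifier with at most $s$ edges and distortion at most $D$ over $X$. These graph sparsifiers may be tailored to $X$ and need not be efficiently computable.

**Theorem 1.1.** *Algorithm 2 takes $H$, $\varepsilon\in(0,1/2]$, and a positive integer $\lambda$. With probability $1-O(1/n)$, it runs in $O(mr^2)+\mathrm{poly}(n/\varepsilon)$ time and returns $O(\lambda n\log(n/\varepsilon))$ hyperedges.*

*For every $q\ge1$ there is a constant $C$ with the following property. If $X$ is a metric space with at least two points, $D\ge1$, and*
$$\lambda\ge\frac{s_X(n,D)}{n}\Big(\frac{\log(n/\varepsilon)}{\varepsilon}\Big)^{C},$$
*then the output has distortion at most $(1+7\varepsilon)D$ over $X$ with probability $1-O(1/n)$.*

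Thus hypergraphs are essentially no harder than graphs, for any target space and any distortion. For $L_p$, a finer analysis of the same algorithm gives the correct power of $\varepsilon$.

**Theorem 1.2.** *Fix $1\le p<\infty$ and $q\ge1$, and let $\gamma=\max\{2,p,q\}$. For a suitable $\lambda=\tilde O(\varepsilon^{-\gamma})$, Algorithm 2 returns an $\varepsilon$-sparsifier over $L_p$ with $\tilde O(n/\varepsilon^{\gamma})$ hyperedges with probability $1-O(1/n)$. Conversely, some graphs require $\Omega(\min\{n^2,n/\varepsilon^\gamma\})$ edges.*

At the other extreme, we can preserve all metrics simultaneously.

**Theorem 1.3.** *Fix $q\ge1$, and let $k$ be a positive integer. For a suitable $\lambda$, with probability $1-O(1/n)$, Algorithm 2 returns $\tilde O(n^{1+1/k}/\varepsilon^{q+2})$ hyperedges such that every map $x$ into every metric space satisfies*
$$(1-\varepsilon)(2k-1)^{-q}\,Q_H(x)\le Q_{\tilde H}(x)\le(1+\varepsilon)(2k-1)^q\,Q_H(x).$$
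*Conversely, fix $k$ and $D<(2k+1)^{2q}$. A sparsifier of an unweighted graph of girth at least $2k+2$ must keep a constant fraction of the edges to have distortion at most $D$ over all metrics.*

Erdős's girth conjecture, known for $k=1,2,3,5$, asserts that such graphs can have $\Omega(n^{1+1/k})$ edges.

**Table 1.** Bounds on sparsifier size. The error is $1\pm\varepsilon$ unless stated otherwise.

| Method | Input | Target | Size |
|---|---|---|---|
| [BSS12] | graphs | Hilbert space, $q=2$ | $O(n/\varepsilon^2)$ |
| [BGS07] | complete graph | all metrics, $q=1$, distortion $O(k)$ | $O(n^{1+1/k})$ |
| [OST23] | hypergraphs | $\mathbb R$, $q=2$ | $O(nr^3\log^2n/\varepsilon^2)$ |
| [LZ26] | hypergraphs | $\mathbb R$, $q=2$ | $O(n\log n/\varepsilon^2)$ |
| [Qua24] | hypergraphs | multiway cuts | $O(n\log n/\varepsilon^2)$ |
| Theorem 1.2 | hypergraphs | $L_p$ | $\tilde O(n/\varepsilon^{\max\{2,p,q\}})$ |
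| Theorem 1.3 | hypergraphs | all metrics, distortion $(1+O(\varepsilon))(2k-1)^{2q}$ | $\tilde O(n^{1+1/k}/\varepsilon^{q+2})$ |

The algorithm packs the hyperedges into a sequence of greedy spanners. As in the coreset of [OST23], each hyperedge is charged for only one vertex pair. A hyperedge placed in the $j$th spanner is kept with probability $\min\{1,\lambda/j\}$.

We have not optimized logarithmic factors, and the specialized bounds in Table 1 are better in this respect. Our lower bounds concern reweighted sub-hypergraphs, not arbitrary data structures.

### 1.2 Additional Results

**Multicommodity flows.** Every undirected capacitated graph has a reweighted subgraph with $\tilde O(n^{1+1/k}/\varepsilon^3)$ edges such that each of the two graphs can be routed in the other with congestion $(1+\varepsilon)(2k-1)$ (Corollary 7.1). For comparison, a cut sparsifier and the flow-cut gap [LLR95] guarantee congestion $O(\log n)$.

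**Storing distances in $L_p$.** For fixed $1\le p<\infty$ and polynomially bounded aspect ratio, the distances among $n$ points of $L_p$ can be encoded within a factor of $1+\varepsilon$ in $\tilde O(n/\varepsilon^{\max\{2,p\}})$ bits (Corollary 7.2). We make no claim about encoding or decoding time. For $p>2$, we know of no earlier nearly linear bound at this accuracy that is independent of the dimension; see [IW22, KP25] for related results.

**Limits of the bounds.** Over Hilbert space with $q=2$, hypergraphs can require $\Omega(n\log n)$ hyperedges at constant error, so some logarithmic loss in Theorem 1.1 is necessary. Theorem 1.2 has no analogue for Schatten $p$-norms with $p\ne2$, where $\Omega(n^2)$ edges can be necessary at constant error (Proposition 5.2).

### 1.3 Related Work

Barhum, Goldreich, and Shraibman [BGS07] and Mendel and Naor [MN15] studied sparsifiers of the complete graph for metric-valued maps, under the name of universal approximators. Spanners were used for spectral sparsification in [KP12, KX16], and for hypergraphs in [OST23, KLP25]. Our sampling rule resembles sampling by Nagamochi–Ibaraki forest indices [FHHP11], with greedy spanners [ADD+93] in place of forests.

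Brakensiek and Guruswami [BG25] characterized the sparsifiability of Boolean-valued families by combinatorial parameters, without a general efficient algorithm. Our parameter is a multiplicative form of the fat-shattering dimension [ABCH97], and we exploit it through a counting theorem of Alon, Hanneke, Holzman, and Moran [AHHM21]. The estimator in Section 6.2 is a form of coordinated sampling, which Cohen [Coh14] used to estimate $L_p$ distances.

## 2 Preliminaries

We assume $n\ge2$, $\varepsilon\in(0,1/2]$, and $|f|\ge2$ for all $f\in F$. The symbol $\log$ denotes the binary logarithm, and we set
$$L=\log(n/\varepsilon),\qquad h=2\lceil\log n\rceil=O(L).$$
Implicit constants, including exponents of $L$, depend only on $q$ and, where relevant, $p$. We write $L_p$ for $L_p[0,1]$.

A metric on $V$ may vanish on distinct vertices. Let $\mathcal D_X$ be the set of metrics $d(u,v)=c\,d_X(x_u,x_v)$ with $c>0$ and $x\colon V\to X$. We write $d(f)$ for the diameter of $f$, and $Q_H(d)=\sum_fz_fd(f)^q$. By homogeneity, (1) is equivalent to the same inequalities for all $d\in\mathcal D_X$. For $X=\ell_\infty$, the set $\mathcal D_X$ contains every metric on $V$.

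**Proposition 2.1 (Bernstein's inequality).** *Let $\xi_f$ be independent Bernoulli variables with means $\pi_f\ge1/w$. Let $g$ be a vector with at most $k$ nonzero entries and $\|g\|_\infty\le b$. For $s>0$, with probability at least $1-2e^{-s}$,*
$$\Big|\sum_f(\xi_f/\pi_f-1)g_f\Big|\le b\big(\sqrt{2kws}+ws\big).$$

**Proposition 2.2 (Moore bound; see [ADD+93]).** *A graph on $n$ vertices with no cycle of length at most $2k$ has at most $n^{1+1/k}+n$ edges.*

A family $\mathcal C\subseteq\{0,1,*\}^\Omega$ *shatters* $S\subseteq\Omega$ if every pattern in $\{0,1\}^S$ is the restriction of a member of $\mathcal C$. A *completion* of $c\in\mathcal C$ replaces each $*$ by $0$ or $1$.

**Proposition 2.3 ([AHHM21]).** *If $\Omega$ is finite and $\mathcal C$ shatters no set of size greater than $k$, then some family of at most $2^{k\log^2(|\Omega|+1)}$ Boolean functions contains a completion of every member of $\mathcal C$.*

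*Proof.* We recall their argument. Let $\mathrm{sh}(\mathcal C)$ be the number of shattered sets, and let $\mathcal C_{\omega,b}=\{c\in\mathcal C:c(\omega)=b\}$. A set shattered by $\mathcal C_{\omega,0}$ or $\mathcal C_{\omega,1}$ omits $\omega$. If both shatter it, then $\mathcal C$ also shatters its union with $\omega$. Hence $\mathrm{sh}(\mathcal C)\ge \mathrm{sh}(\mathcal C_{\omega,0})+\mathrm{sh}(\mathcal C_{\omega,1})$.

To complete $c$, scan $\Omega$ in a fixed order. At $\omega$, predict the bit $b$ maximizing $\mathrm{sh}(\mathcal C_{\omega,b})$, with a fixed rule for ties. If $c(\omega)=1-b$, record $\omega$, output $1-b$, and replace $\mathcal C$ by $\mathcal C_{\omega,1-b}$. Otherwise output $b$.

Each record at least halves $\mathrm{sh}(\mathcal C)$, which starts at no more than $(|\Omega|+1)^k$ and stays positive. There are therefore at most $k\log(|\Omega|+1)$ records, and they determine the completion. ∎

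**Definition 2.4.** Let $K\ge1$. A set $E$ of edges or hyperedges is *$K$-shattered* by $X$ if there are thresholds $t_e>0$ such that, for every $A\subseteq E$, some $d\in\mathcal D_X$ satisfies
$$d(e)>Kt_e\quad(e\in A),\qquad d(e)\le t_e\quad(e\in E\setminus A).$$
Let $\Delta_K(X,n)$ be the least $\Delta\ge1$ such that every $K$-shattered *graph* on $n'\le n$ vertices has at most $\Delta n'$ edges.

This quantity is nonincreasing in $K$. A $(2k-1)$-shattered graph has no cycle of length at most $2k$. Otherwise, letting $A$ consist of a cycle edge with the largest threshold would violate the triangle inequality. By Proposition 2.2, every $X$ satisfies
$$\Delta_{2k-1}(X,n)\le n^{1/k}+1,\qquad\text{and in particular}\qquad\Delta_h(X,n)\le3. \tag{2}$$

## 3 Technical Overview

Normalize a metric $d$ so that $Q_H(d)=1$, and consider the hyperedges placed in spanners $J+1,\dots,2J$. Each of the first $J$ spanners connects all their vertex pairs by short, heavy paths. One of these spanners, $T$, has energy at most $1/J$, because no hyperedge is charged twice.

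Suppose we want to describe which of these hyperedges have energy above $\tau$. Only about $1/(J\tau)$ edges of $T$ are long enough to matter. After discarding the short edges at both ends of a path, every relevant distance is approximately a distance between endpoints of long edges. Thus we need to describe $d$ on only about $1/(J\tau)$ vertices. This step uses nothing but the triangle inequality and is unaffected by the rank.

By Proposition 2.3, an approximate description costs about $\Delta_K$ bits per vertex. A sampled hyperedge at this level contributes about $J\tau/\lambda$. The factors $J\tau$ cancel in the union bound, so it suffices to take $\lambda$ somewhat larger than $\Delta_K$.

We sample all spanners in one round because repeated halving could incur the factor $K$ repeatedly. A single round loses $K^q$ in each direction. This is the right loss: a $K$-shattered graph forces distortion close to $K^{2q}$ on any sparsifier that keeps few of its edges.

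For $L_p$, the sharp power of $\varepsilon$ requires spending fewer bits on shorter edges of $T$. We express each relevant difference $x_u-x_v$ as a sum of $O(\log n)$ vectors. A vector of relative length $a$ then costs about $(a/\eta)^{\max\{2,p\}}$ bits at accuracy $\eta$, and chaining over $\eta$ finishes the proof.

## 4 Sparsification over an Arbitrary Metric Space

This section proves an upper bound in terms of $\Delta_K$. Section 5 derives Theorems 1.1 and 1.3 from it.

**Theorem 4.1.** *Let $1\le K\le h$ and $\lambda\ge C\Delta_K(X,n)L^{2q+4}/\varepsilon^{q+2}$, where $C=C(q)$ is sufficiently large. With probability $1-O(1/n)$, the output of Algorithm 2 satisfies (1) with $a=(1-\varepsilon)K^{-q}$ and $b=(1+\varepsilon)K^q$.*

### 4.1 Algorithm Description

**Algorithm 1.** $\mathrm{Layers}(H)$

1. Let $T_1,T_2,\dots$ be empty graphs on $V$.
2. For each $f\in F$, in nonincreasing order of weight:
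   - Let $j(f)$ be the least $j$ for which some pair $\{u,v\}\subseteq f$ has no path of at most $h$ edges in $T_j$.
   - Add one such pair to $T_{j(f)}$, as an edge of weight $z_f$.
3. Return the indices $j(f)$.

**Algorithm 2.** $\mathrm{Sparsify}(H,\varepsilon,\lambda)$

1. For each vertex pair $e$, let $W_e=\sum_{f\supseteq e}z_f$. Let $\rho_f=\max_{e\subseteq f}z_f/W_e$, where $e$ ranges over pairs.
2. Keep each $f$ independently with probability $\min\{1,C_0n^2\rho_f/\varepsilon^2\}$ and divide its weight by that probability. Call the result $H_0$. Here $C_0$ is a large absolute constant.
3. Run $\mathrm{Layers}(H_0)$.
4. Keep each hyperedge $f$ of $H_0$ independently with probability $\pi_f=\min\{1,\lambda/j(f)\}$ and divide its weight by $\pi_f$. Return the result $\tilde H$.

The first two steps are importance sampling in the manner of [SY19]. Their only purpose is to make the number of hyperedges polynomial.

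**Lemma 4.2.** *With probability $1-O(1/n)$, $H_0$ has $O(n^4/\varepsilon^2)$ hyperedges and is an $(\varepsilon/3)$-sparsifier of $H$ over all metrics.*

*Proof.* The size bound follows from $\sum_f\rho_f\le n^2$ and the Chernoff bound. For a set $P$ of pairs, let $c(P)$ be the total weight of hyperedges containing a member of $P$. If $f\supseteq e\in P$, then $z_f/\rho_f\le W_e\le c(P)$. Each random term in the sampled version of $c(P)$ is therefore at most $\varepsilon^2c(P)/(C_0n^2)$.

The Chernoff bound shows that $c(P)$ is preserved within $1\pm\varepsilon/3$, except with probability $2e^{-C_0n^2/27}$. Take a union bound over the at most $2^{n^2}$ sets $P$, and use
$$Q_H(d)=\int_0^\infty c(\{e:d(e)^q>t\})\,dt. \qquad ∎$$

In the analysis of steps 3 and 4, we condition on this event and write $H$ for $H_0$. Thus $m=O(n^4/\varepsilon^2)$, and it suffices to prove the guarantees with $\varepsilon/3$ in place of $\varepsilon$.

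**Lemma 4.3.** *The graphs constructed by Algorithm 1 have the following properties.*

1. *Each $T_j$ has at most $3n$ edges.*
2. *If $j<j(f)$, every pair $\{u,v\}\subseteq f$ is joined in $T_j$ by a simple path of at most $h$ edges, each of weight at least $z_f$.*
3. *Every metric $d$ satisfies $\sum_jQ_{T_j}(d)\le Q_H(d)$.*

*Proof.* No $T_j$ has a cycle of length at most $h$, so Proposition 2.2 gives the first property. For the second, the path exists when $f$ is processed, and all edges present then come from hyperedges at least as heavy as $f$. For the third, each $f$ supplies exactly one edge, whose length is at most $d(f)$. ∎

We now fix notation for this section and Section 6. Hyperedges with $j(f)\le\lambda$ are always kept. The others form $O(L)$ blocks
$$F_J=\{f:J<j(f)\le2J\},\qquad J\in\{\lambda,2\lambda,4\lambda,\dots\},\ J<m.$$
On $F_J$ we have $1/\pi_f\le w:=2J/\lambda$ and $1/\pi_f\le m$. Let $\xi_f$ indicate that $f$ is kept.

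Metrics of zero energy are preserved automatically, so we consider only $Q_H(d)=1$. By Lemma 4.3, for each $J$, such a metric belongs to one of the classes
$$\mathcal D_{J,j}=\{d\in\mathcal D_X:Q_H(d)=1,\ Q_{T_j}(d)\le1/J\},\qquad 1\le j\le J.$$
For each $j\le J$, $f\in F_J$, and pair $\{u,v\}\subseteq f$, fix a path as in Lemma 4.3, independently of $d$. These paths show that
$$z_fd(f)^q\le h^q/J\qquad(f\in F_J,\ d\in\mathcal D_{J,j}). \tag{3}$$
Finally, for a threshold $\tau>0$, set
$$A_\tau(d)=\{f\in F_J:z_fd(f)^q>\tau\},\qquad t_f=(\tau/z_f)^{1/q}.$$

The next lemma contains the main counting argument. We abbreviate $\Delta=\Delta_K(X,n)$.

**Lemma 4.4.** *Fix $J$, $j\le J$, $\tau\le h^q/J$, and $\eta\in(0,1/2]$. There is a family $\mathcal S$ of subsets of $F_J$ with*
$$\ln|\mathcal S|=O\Big(\Delta L^2\frac{(h/\eta)^q}{J\tau}\Big)$$
*such that every $d\in\mathcal D_{J,j}$ has some $S\in\mathcal S$ with*
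$$A_{(K+\eta)^q\tau}(d)\subseteq S\subseteq A_{(1-\eta)^q\tau}(d).$$

### 4.2 Proof of Lemma 4.4

Call an edge $e$ of $T_j$ *long* if $z_ed(e)^q>\tau(\eta/h)^q$. There are at most $N_\eta=(h/\eta)^q/(J\tau)$ long edges, so the set of long edges has at most $(3n+1)^{N_\eta}$ possible values. Fix one value, and let $U$ be the set of endpoints of its edges. Then $|U|\le2N_\eta$.

Consider the fixed path for a pair $\{u,v\}\subseteq f\in F_J$. Its edges have weight at least $z_f$, so those that are not long have total length at most $\eta t_f$. If the path has no long edge, then $d(u,v)\le\eta t_f$.

Otherwise, let $u'$ be the start of its first long edge and $v'$ the end of its last long edge. Call $\{u',v'\}\subseteq U$ the *proxy* of the pair. It depends on $d$ only through the set of long edges, and
$$|d(u,v)-d(u',v')|\le\eta t_f. \tag{4}$$

On $\Omega=\binom U2\times F_J$, define
$$c_d(e,f)=\begin{cases}0&\text{if }d(e)\le t_f,\\1&\text{if }d(e)>Kt_f,\\ *&\text{otherwise.}\end{cases}$$
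A set shattered by these functions cannot contain distinct elements $(e,f)$ and $(e,f')$. Indeed, if $t_f\le t_{f'}$, the pattern $(0,1)$ is impossible. Its pairs therefore form a $K$-shattered graph on $U$, and it has at most $\Delta|U|$ elements. Since $\log(|\Omega|+1)=O(L)$, Proposition 2.3 supplies a family of $\exp(O(\Delta N_\eta L^2))$ completions.

For a completion $\bar c$, let $S$ consist of those $f$ that contain a pair whose proxy $e$ has $\bar c(e,f)=1$. Suppose $\bar c$ completes $c_d$.

- If $d(f)>(K+\eta)t_f$, a pair attaining the diameter has a proxy of length greater than $Kt_f$, by (4). Hence $f\in S$.
- If $f\in S$, some proxy has length greater than $t_f$. By (4), $d(f)>(1-\eta)t_f$.

Collecting these sets $S$ over all choices of the long edges and the completion proves the lemma. ∎

### 4.3 Proof of Theorem 4.1

Let $\eta=c\varepsilon$ for a small constant $c=c(q)$, and write $W(S)=\sum_{f\in S}\xi_f/\pi_f$. For each $J$, consider the thresholds $(h^q/J)(1+\eta)^{-i}$ for $i=0,1,\dots$, stopping at the first one that is at most
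$$\tau_{\min}=\frac{\eta}{m^2h^qL}.$$
There are $\mathrm{poly}(n/\varepsilon)$ triples $(J,j,\tau)$.

Apply Proposition 2.1 to the indicator of every set supplied by Lemma 4.4. We take $s=C'\Delta L^2(h/\eta)^q/(J\tau)$ for a large constant $C'$. Since $s\ge C'L^2$, a union bound shows that, with probability $1-O(1/n)$, all these sets satisfy
$$\big|W(S)-|S|\big|\le\eta|S|+\frac{2ws}{\eta}=\eta|S|+\frac\beta\tau,\qquad\text{where }\ \beta=\frac{4C'\Delta L^2h^q}{\eta^{q+1}\lambda}\le\frac{\eta}{h^qL^2}.$$
The last inequality follows from the assumption on $\lambda$.

Fix $d$ with $Q_H(d)=1$, and put $a_0=(1-\eta)^{q+1}$ and $b_0=(K+\eta)^q$. For any real $\tau\in[\tau_{\min},h^q/J]$, rounding $\tau$ down to the grid gives a set $S$ with $A_{b_0\tau}\subseteq S\subseteq A_{a_0\tau}$. Therefore
$$W(A_{b_0\tau})\le(1+\eta)|A_{a_0\tau}|+\frac{2\beta}\tau,\qquad(1-\eta)|A_{b_0\tau}|\le W(A_{a_0\tau})+\frac{2\beta}\tau .$$
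For $\tau>h^q/J$, both left-hand sides vanish by (3). For $\tau<\tau_{\min}$, they are at most $m^2$.

The energies of $F_J$ before and after sampling are $\int_0^\infty|A_\tau|\,d\tau$ and $\int_0^\infty W(A_\tau)\,d\tau$, respectively. Integrating the two inequalities incurs an additive error of
$$m^2\tau_{\min}+O(\beta L)=O\big(\eta/(h^qL)\big).$$
Sum over the $O(L)$ blocks and add the hyperedges that are always kept. Since $a_0\le1\le b_0$, we obtain
$$\frac{Q_{\tilde H}(d)}{b_0}\le\frac{1+\eta}{a_0}+O\Big(\frac\eta{h^q}\Big),\qquad\frac{1-\eta}{b_0}\le\frac{Q_{\tilde H}(d)}{a_0}+O\Big(\frac\eta{h^q}\Big).$$
As $K\le h$, these give
$$(1-O(\eta))K^{-q}\le Q_{\tilde H}(d)\le(1+O(\eta))K^q .$$
Choosing $c$ small completes the proof. ∎

### 4.4 Size and Total Time Complexity

By Lemma 4.3, the expected output size is at most $\sum_{j\le m}3n\lambda/j=O(\lambda nL)$. The Chernoff bound gives the same order with probability $1-O(1/n)$. Steps 1 and 2 take $O(mr^2+n^2)$ arithmetic operations on the original input. By Lemma 4.2, the remaining steps take $\mathrm{poly}(n/\varepsilon)$ time with probability $1-O(1/n)$.

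## 5 Lower Bounds and Optimality of the Algorithm

**Lemma 5.1.** *Let $E$ be a $K$-shattered set of $M$ edges or hyperedges, and put $\kappa=K^q$. Give $e\in E$ the weight $t_e^{-q}$. If a sparsifier keeps $s$ members of $E$ and has distortion at most $D$ over $X$, then*
$$D-1\ge(\kappa^2-1)\frac{M-s}{M+\kappa s}.$$
*In particular, $s\le M/2$ implies $D-1\ge(\kappa^2-1)/(2+\kappa)$.*

*Proof.* Let $w_e\ge0$ be the factor by which the sparsifier multiplies the weight of $e$, and let $a,b$ satisfy (1). Define
$$P(c)=\sum_e(w_e-c)_+,\qquad N(c)=\sum_e(c-w_e)_+.$$
For any $A\subseteq E$, we can choose $d$ so that the original energy of $e$ exceeds $\kappa$ on $A$ and is at most $1$ elsewhere.

Taking $A=\{e:w_e<a\}$ in the lower inequality of (1) gives $\kappa N(a)\le P(a)$. Taking $A=\{e:w_e>b\}$ in the upper inequality gives $\kappa P(b)\le N(b)$. Also,
$$P(a)\le P(b)+(b-a)s,\qquad N(b)\le N(a)+(b-a)M.$$
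Combining the four inequalities yields $(\kappa^2-1)N(a)\le(b-a)(M+\kappa s)$. Finally, $N(a)\ge a(M-s)$. ∎

When a graph is a disjoint union, each part of its sparsifier must sparsify the corresponding part of the graph. This follows by mapping all other parts to a single point.

### 5.1 Proof of Theorem 1.1

Section 4.4 gives the size and time bounds. Define $K$ by $K^{2q}=(1+\varepsilon)D$, and let $K'=\min\{K,h\}$. We claim that
$$\Delta_{K'}(X,n)=O\Big(\frac{h^q}{\varepsilon}\cdot\frac{s_X(n,D)}n\Big). \tag{5}$$
Every edge of a tree is necessary, so $s_X(n,D)\ge n-1$. This proves (5) when $\Delta_{K'}=1$, and also when $K>h$ by (2).

Otherwise, take a $K$-shattered graph with $n'\le n$ vertices and $M=\Delta_Kn'$ edges, weighted as in Lemma 5.1. Place $\lfloor n/n'\rfloor$ disjoint copies on $n$ vertices. In an optimal sparsifier of distortion at most $D$, some copy keeps $s\le2s_X(n,D)n'/n$ edges.

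Since $\kappa^2-1\ge(1+\varepsilon)(D-1)$ and $\kappa>1$, Lemma 5.1 gives $(1+\varepsilon)(M-s)\le M+\kappa s$. Hence $\varepsilon M\le3\kappa s$, which proves (5).

Theorem 4.1 now applies with $K'$. The output has distortion at most
$$K^{2q}\,\frac{1+\varepsilon}{1-\varepsilon}=\frac{(1+\varepsilon)^2}{1-\varepsilon}D\le(1+7\varepsilon)D. \qquad ∎$$

### 5.2 Proof of Theorem 1.3

For the upper bound, apply Theorem 4.1 with $X=\ell_\infty$ and $K=\min\{2k-1,h\}$, and use (2).

For the lower bound, take a graph of girth at least $2k+2$. Assign each edge an arbitrary length from $\{1,2k+1\}$. Every other path between the endpoints of an edge has at least $2k+1$ edges. The shortest-path metric therefore retains all assigned lengths. (Different components can be placed far apart.)

The graph is thus $K$-shattered with unit thresholds for every $K<2k+1$. Choose such a $K$ with $K^{2q}>D$. Lemma 5.1 bounds $s/M$ below by a positive constant. ∎

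### 5.3 Lower Bounds for Normed Spaces

*Proof of the lower bound in Theorem 1.2.* For a graph, an $\varepsilon$-sparsifier over $L_p$ is also one over $\ell_\gamma$. If $\gamma=p$ or $\gamma=2$, this holds because $\ell_\gamma$ embeds isometrically in $L_p$. If $\gamma=q$, apply the real-valued guarantee to each coordinate and sum.

Consider the complete bipartite graph $K_{k,k}$, and put $\beta=k^{-1/\gamma}$. Given signs $\sigma_{uv}$, map each left vertex $u$ to the unit vector $\mathbf e_u$ and each right vertex $v$ to $-\beta\sum_u\sigma_{uv}\mathbf e_u$. Then
$$\|x_u-x_v\|_\gamma^\gamma=(1+\beta\sigma_{uv})^\gamma+1-1/k.$$
With thresholds $t^\gamma=2-1/k$, the graph is $K$-shattered for $K^\gamma=1+\beta/3$.

Let $k=\min\{\lfloor n/2\rfloor,\lfloor c\varepsilon^{-\gamma}\rfloor\}$ for a small constant $c$. We may assume $k\ge1$, since otherwise the tree bound $n-1$ suffices. By Lemma 5.1, keeping at most half the edges forces distortion $1+\Omega(\beta)$, which exceeds $(1+\varepsilon)/(1-\varepsilon)$. Disjoint copies give the bound $\Omega(nk)$. ∎

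**Proposition 5.2.** *The following hold for sufficiently small constant $\varepsilon>0$ and $n\ge4$.*

1. *Over Hilbert space with $q=2$, some hypergraphs require $\Omega(n\log n)$ hyperedges.*
2. *Over the Schatten class $S_p$ with fixed $p\ne2$, some graphs require $\Omega(n^2)$ edges.*

*Proof.* For the first claim, let $k$ be the largest power of two at most $n/2$. Index $k$ vertices by binary strings of length $\log k$, and map them to orthonormal vectors $\mathbf e_i$. Let $B_j$ be the set of these vertices whose $j$th bit is one. For every other vertex $v$ and every $j$, create the hyperedge $\{v\}\cup B_j$.

If $v$ is mapped to $-\mathbf e_i$, this hyperedge has diameter $2$ when $i\in B_j$ and $\sqrt2$ otherwise. Thus all $(n-k)\log k$ hyperedges are $K$-shattered for $K<\sqrt2$, and Lemma 5.1 applies.

For the second claim, we use the standard fact that Pauli matrices realize arbitrary commutation patterns. Let $k=\lfloor n/2\rfloor$, and let $\mathsf X_i,\mathsf Z_i$ be the Pauli matrices on qubits $0,\dots,k$. Given a subgraph $A$ of $K_{k,k}$, set
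$$x_u=\mathsf Z_u,\qquad x_v=\mathsf Z_0\prod_{u:\,uv\in A}\mathsf X_u .$$
If $uv\in A$, the two matrices anticommute, and all singular values of $x_u-x_v$ equal $\sqrt2$. Otherwise they commute and have a traceless product, so half the singular values equal $2$ and half equal $0$. The two distances differ by the factor $2^{|1/2-1/p|}>1$. Hence $K_{k,k}$ is $K$-shattered for a constant $K>1$, and Lemma 5.1 applies again. ∎

## 6 Nearly Tight Sparsification over $L_p$

We prove the upper bound in Theorem 1.2, using the notation of Section 4.1 with $X=L_p$. Let $\bar p=\max\{2,p\}$. Write $[y]$ for the point of $[1/4,1]$ nearest to $y$, and define
$$\psi_\tau(d)=\big([z_fd(f)^q/\tau]\big)_{f\in F_J}.$$

**Lemma 6.1.** *Fix $J$, $j\le J$, $\tau\le h^q/J$, and $\eta\le1/4$ with $\log(1/\eta)=O(L)$. There is a set $\mathcal N\subseteq\mathcal D_{J,j}$ with*
$$\ln|\mathcal N|\le L^{O(1)}\frac{\eta^{-\gamma}}{J\tau}$$
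*such that every $d\in\mathcal D_{J,j}$ has some $d'\in\mathcal N$ with $\|\psi_\tau(d)-\psi_\tau(d')\|_\infty\le\eta$.*

We first deduce the theorem. Section 6.2 then proves a shattering bound, and Section 6.3 uses it to prove the lemma.

### 6.1 Proof of the Upper Bound in Theorem 1.2

Let $Z(g)=\sum_{f\in F_J}(\xi_f/\pi_f-1)g_f$. Choose $k_1\ge2$ so that $\eta_1=2^{-k_1}=\Theta(\varepsilon/L^3)$, with a sufficiently small constant.

For each $J$, use the $O(L)$ thresholds $\tau=2^{-i}h^q/J$, for $i=0,1,\dots$, ending with the first one at most $\eta_1/m^2$. Put
$$g_\tau(d)=\tau\,(\psi_\tau(d)-1/2)_+ .$$
Its $f$th entry is $\min\{z_fd(f)^q,\tau\}-\min\{z_fd(f)^q,\tau/2\}$. By (3), these vectors sum to the vector of hyperedge energies, up to a remainder with entries at most $\eta_1/m^2$. The remainder contributes at most $\eta_1$ in absolute value to $Z$. Since $Q_H(d)=1$, each $g_\tau(d)$ has at most $2/\tau$ nonzero entries.

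Fix $J,j,\tau$. For $2\le k\le k_1$, let $\mathcal N_k$ be given by Lemma 6.1 with $\eta=2^{-k}$. Given $d$, choose approximations $d_k\in\mathcal N_k$, and interpret $g_\tau(d_1)$ as zero. The increment $g_\tau(d_k)-g_\tau(d_{k-1})$ has at most $4/\tau$ nonzero entries, each of absolute value at most $4\cdot2^{-k}\tau$.

Apply Proposition 2.1 to all possible increments at level $k$, with
$$s_k=\frac{\Lambda\,2^{\gamma k}}{J\tau},$$
where $\Lambda$ is a sufficiently large power of $L$. Apply it also, with $s_{k_1}$, to the indicators of the sets $A_{\tau/4}(d')$ for $d'\in\mathcal N_{k_1}$. Since $1/(J\tau)\ge h^{-q}$, a union bound covers all these vectors and all $J,j,\tau,k$ with failure probability $O(1/n)$.

Take $\lambda=\lceil2\Lambda\eta_1^{-\gamma}\rceil=\tilde O(\varepsilon^{-\gamma})$. As $\gamma\ge2$, we have $ws_k\le2^{2(k-k_1)}/\tau$. Each increment therefore contributes at most
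$$4\cdot2^{-k}\big(\sqrt8\cdot2^{k-k_1}+2^{2(k-k_1)}\big)\le16\eta_1$$
in absolute value to $Z$.

The residual $g_\tau(d)-g_\tau(d_{k_1})$ has entries at most $\eta_1\tau$ in absolute value. It is supported on $A=A_{\tau/4}(d_{k_1})$. We have $|A|\le4/\tau$ and $|Z(\mathbf 1_A)|\le4/\tau$, so $\sum_{f\in A}(\xi_f/\pi_f+1)\le12/\tau$. The residual thus contributes at most $12\eta_1$.

Summing over $k$, $\tau$, and $J$ gives $|Q_{\tilde H}(d)-1|=O(L^3\eta_1)\le\varepsilon/3$. Section 4.4 bounds the size. ∎

### 6.2 A Shattering Bound for Sparse Sums

**Lemma 6.2.** *Let $A$ be a real $R\times k$ matrix with at most $\ell\ge1$ nonzero entries per row and $|A_{ie}|\le a_e$, where $0<a_e\le1$. Let $\theta\in\mathbb R^R$ and $0<\delta\le1$. Suppose that for every $\sigma\in\{0,1\}^R$ there are $u_1,\dots,u_k$ in the unit ball of $L_p$ with*
$$\Big\|\sum_eA_{ie}u_e\Big\|_p^p\ \begin{cases}\le\theta_i&\text{if }\sigma_i=0,\\ \ge\theta_i+\delta&\text{if }\sigma_i=1.\end{cases}$$
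*Then*
$$R=O\Big(\ell^{(p+1)\bar p}\log(2k\ell/\delta)\sum_e(a_e/\delta)^{\bar p}\Big).$$

*Proof.* We encode most bits of $\sigma$ by a short list of function values. Set
$$\rho=\frac{\delta}{240p\ell^{p+1}},\qquad M_e=(a_e/\rho)^{\bar p},\qquad M=\sum_eM_e,\qquad S=\lceil k\rho^{-\bar p}\rceil .$$

*Normalization.* Fix $\sigma$ and its functions $u_e$. Let $G=\sum_e|u_e|^p$ and $I=\int G\le k$. If $I>0$, pass to the probability measure $\mu$ of density $G/I$ and multiply every $u_e$ by $(I/G)^{1/p}$. This preserves the norms of all linear combinations and gives $|u_e|^p\le k$ pointwise. If $I=0$, take $\mu$ to be Lebesgue measure.

Next, round all values toward zero to multiples of $\rho$. The $p$th power of the norm of each row sum changes by at most $p\ell^p\rho$.

*Encoding.* Draw $S$ independent pairs $(\omega,s)$, with $\omega\sim\mu$ and $s$ independently uniform in $(0,1]$. For each sample and column $e$, record the sample index, $e$, and $u_e(\omega)$ if
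$$s\le\pi_e(\omega):=M_e|u_e(\omega)|^p/S .$$
We have $\pi_e\le1$, and the expected number of records is at most $M$.

*Decoding.* Fix a row $i$, and write $b_e=A_{ie}u_e(\omega)$ for its nonzero columns. Order these columns by decreasing $\pi_e(\omega)$, breaking ties by index. Define
$$B_e=\sum_{e'\preceq e}|b_{e'}|,\qquad\Gamma_e=\Big|\sum_{e'\preceq e}b_{e'}\Big|^p-\Big|\sum_{e'\prec e}b_{e'}\Big|^p .$$
Then $\sum_e\Gamma_e=|\sum_eb_e|^p$, $|\Gamma_e|\le p|b_e|B_e^{p-1}$, and $\|B_e\|_p\le\ell$.

Let $\Gamma'_e=\Gamma_e$ if $|b_e|\ge\rho B_e$, and $\Gamma'_e=0$ otherwise. This changes its integral by at most $p\rho\ell^p$.

Whenever $e$ is recorded, so are all its predecessors. Hence the records determine
$$Y_e=\frac1S\sum_{\text{samples recording }e}\frac{\Gamma'_e(\omega)}{\pi_e(\omega)} .$$
This is an unbiased estimate of $\int\Gamma'_e\,d\mu$, and
$$\operatorname{Var}Y_e\le\frac{p^2}{M_e}\int_{\{|b_e|\ge\rho B_e,\ u_e\ne0\}}A_{ie}^2\,|u_e|^{2-p}B_e^{2p-2}\,d\mu .$$
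For $p\le2$, Hölder's inequality bounds the integral by $a_e^2\ell^{2p-2}$. For $p>2$, the domain of integration satisfies
$$A_{ie}^2|u_e|^{2-p}=|A_{ie}|^p|b_e|^{2-p}\le a_e^p(\rho B_e)^{2-p},$$
so the integral is at most $a_e^p\rho^{2-p}\ell^p$. In both cases, the standard deviation of $Y_e$ is at most $p\rho\ell^p$.

Adding the rounding, truncation, and sampling errors shows that $\sum_eY_e$ estimates the original value for row $i$ with mean absolute error at most $3p\rho\ell^{p+1}=\delta/80$. Comparing it with $\theta_i+\delta/2$ recovers $\sigma_i$ with probability at least $39/40$.

*Counting.* By Markov's inequality, some outcome has at most $2M$ records and at most $R/10$ incorrect bits. There are $2^{O(M\log(k/\rho))}$ possible lists of at most $2M$ records. Each decoded string is within distance $R/10$ of at most $2^{R/2}$ strings. Since all $2^R$ strings $\sigma$ occur, $R=O(M\log(k/\rho))$. ∎

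### 6.3 Proof of Lemma 6.1

Put $N=1/(J\tau)$. For each $d\in\mathcal D_{J,j}$, fix a map $x\colon V\to L_p$ inducing it. For an edge $e$ of $T_j$, let $a_e=(z_ed(e)^q/\tau)^{1/q}$. Then $\sum_ea_e^q\le N$. Call $e$

- *long* if $a_e>1$,
- *tiny* if $a_e\le\eta/h$, and
- *medium* otherwise.

For a medium edge, let $\alpha_e\le1$ be $a_e$ rounded up to a power of two.

**Types.** Let $U$ be the set of endpoints of long edges, so $|U|\le2N$. Build a graph $T'$ on $U$ by scanning its pairs in nondecreasing order of $d$ and adding a pair if it has no path of at most $h$ edges. By Proposition 2.2, $T'$ has at most $6N$ edges.

For $u',v'\in U$, take the shortest prefix of the edge list of $T'$ that contains a path of at most $h$ edges between them. Choose a simple such path by a fixed rule. All its edges have length at most $d(u',v')$.

The *type* of $d$ consists of the following data:

1. the long edges, and the medium edges with their values $\alpha_e$;
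2. the ordered edge list of $T'$;
3. for each $e\in T'$, the set $\{f\in F_J:d(e)>(h+1)t_f\}$.

Each set in the last item is a prefix of the weight order, so it has at most $m+1$ possible values. At most $N(h/\eta)^q$ edges are not tiny. The number of types is therefore $\exp(O(LN(h/\eta)^q))$. Fix one type.

**Reduction to sparse sums.** A *query* is a pair $\{u,v\}\subseteq f$ together with $f\in F_J$. Take its fixed path in $T_j$. If it has a long edge, replace the segment between its proxy endpoints $u',v'$ (as in Section 4.2) by the chosen path in $T'$.

Every remaining edge $e$ of $T_j$ has length at most $a_et_f\le t_f$. If an inserted edge is longer than $(h+1)t_f$, then
$$d(u,v)\ge d(u',v')-ht_f>t_f .$$
Call such a query *saturated*. The type determines which queries are saturated.

For any other query, omit the tiny edges and let $y$ be the signed sum of the difference vectors of the remaining edges. Then $\|y-(x_u-x_v)\|_p\le\eta t_f$. The sum has at most $2h$ terms, and the type determines its edges and signs.

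Treat the medium edges and the edges of $T'$ as separate objects, and set $\alpha_e=h+1$ for $e\in T'$. Every edge used by an unsaturated query for $f$ has length at most $\alpha_et_f$. Since a medium edge has $1\le h\alpha_e/\eta$ and $\alpha_e\le\min\{1,2a_e\}$, we get
$$\sum_e(\alpha_e/\eta)^{\bar p}\le6N\Big(\frac{h+1}\eta\Big)^{\bar p}+\Big(\frac h\eta\Big)^\gamma2^qN\le L^{O(1)}N\eta^{-\gamma}. \tag{6}$$

**Counting within a type.** Pair each unsaturated query with each $\theta\in\{1/4,1/4+\eta,\dots\}\cap[1/4,1]$. Label the resulting element $0$ if $\|y\|_p/t_f\le\theta$, label it $1$ if $\|y\|_p/t_f\ge\theta+\eta$, and label it $*$ otherwise. We bound the sets shattered by these labelings.

For each used edge $e$, let $r_e=\alpha_e\min t_f$, where the minimum is over the unsaturated queries using $e$. Dividing the difference vector of $e$ by $r_e$ gives a vector $u_e$ in the unit ball. Each $y/((h+1)t_f)$ is a linear combination of at most $2h$ such vectors. Its coefficients depend only on the type and the query, and have absolute values at most $\alpha_e/(h+1)\le1$.

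For these combinations, the two labels are separated in $p$th powers by at least $\delta=4^{1-p}\eta/(h+1)^p$. Lemma 6.2 and (6) thus bound the size of every shattered set by $L^{O(1)}N\eta^{-\gamma}$. The domain has size $\mathrm{poly}(n/\varepsilon)$, so Proposition 2.3 supplies $\exp(L^{O(1)}N\eta^{-\gamma})$ completions.

Suppose two metrics have the same type and share a completion. For each unsaturated query, their values of $[\|y\|_p/t_f]$ differ by at most $2\eta$, since otherwise some $\theta$ would receive opposite labels. Their values of $[d(u,v)/t_f]$ therefore differ by at most $4\eta$. For a saturated query, both values equal one.

Take the maximum over the pairs in $f$. Since $[s^q]$ is a $q$-Lipschitz function of $[s]$, the two vectors $\psi_\tau$ differ by at most $4q\eta$ in each entry. Choose one metric for each realized combination of type and completion, and replace $\eta$ by $\eta/(4q)$. ∎

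## 7 Applications to Flows and Distance Encoding

Regard the weights of a graph as capacities. A graph $G'$ *routes in* $G$ with congestion $c$ if the edges of $G'$, viewed as demands, can be routed simultaneously and fractionally using at most $c$ times the capacities of $G$.

**Corollary 7.1.** *For every positive integer $k$ and $\varepsilon\in(0,1/2]$, every undirected capacitated graph $G$ has a reweighted subgraph $\tilde G$ with $\tilde O(n^{1+1/k}/\varepsilon^3)$ edges such that each of $G$ and $\tilde G$ routes in the other with congestion $(1+\varepsilon)(2k-1)$. It can be found in polynomial time with probability $1-O(1/n)$.*

*Proof.* By linear programming duality, $G'$ routes in $G$ with congestion $c$ if and only if $Q_{G'}(d)\le c\,Q_G(d)$ for all metrics $d$, with $q=1$ (see [LLR95]). Apply Theorem 1.3 with $\varepsilon/2$. ∎

Consequently, the optimal congestion of every multicommodity demand changes by at most this factor. By the lower bound in Theorem 1.3, for fixed $k$, making the product of the two congestions a fixed amount smaller than $(2k+1)^2$ requires $\Omega(n^{1+1/k})$ edges under the girth conjecture.

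**Corollary 7.2.** *Fix $1\le p<\infty$, and let $\Phi\ge2$ and $\varepsilon\in(0,1/2]$. Any $n$ points of $L_p$ with pairwise distances in $[1,\Phi]$ have an encoding of*
$$n\,\varepsilon^{-\max\{2,p\}}\log^{O(1)}\Big(\frac{n\log\Phi}\varepsilon\Big)$$
*bits that determines every pairwise distance within a factor of $1+\varepsilon$.*

*Proof.* Take $q=1$. By Lemma 5.1, an $(\varepsilon/6)$-sparsifier of a suitably weighted $(1+\varepsilon)$-shattered graph must keep more than half its edges. Theorem 1.2 therefore gives
$$\Delta_{1+\varepsilon}(L_p,n)=\tilde O(\varepsilon^{-\max\{2,p\}}).$$

Consider all $(e,t)$, where $e$ is a pair of points and $t\in[1,(1+\varepsilon)\Phi]$ is a power of $1+\varepsilon$. Label $(e,t)$ by $0$ if $d(e)\le t$, by $1$ if $d(e)>(1+\varepsilon)t$, and by $*$ otherwise. As in Section 4.2, shattered sets have size at most $n\Delta_{1+\varepsilon}(L_p,n)$.

Store the index of a completion from Proposition 2.3. If $t$ is the least threshold that this completion labels $0$ for $e$, then $t/(1+\varepsilon)\le d(e)\le(1+\varepsilon)t$. ∎

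## References

[ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[ADD+93] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[AHHM21] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[BG25] J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025.

[BGS07] K. Barhum, O. Goldreich, and A. Shraibman. On approximating the average distance between points. *APPROX-RANDOM*, 2007.

[BSS12] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[CLTZ18] T-H. H. Chan, A. Louis, Z. G. Tang, and C. Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. *J. ACM*, 2018.

[Coh14] E. Cohen. Distance queries from sampled data: accurate and efficient. *KDD*, 2014.

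[FHHP11] W. S. Fung, R. Hariharan, N. Harvey, and D. Panigrahi. A general framework for graph sparsification. *STOC*, 2011.

[IW22] P. Indyk and T. Wagner. Optimal (Euclidean) metric compression. *SIAM J. Comput.*, 2022.

[JLLS23] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. *FOCS*, 2023.

[JLS23] A. Jambulapati, Y. P. Liu, and A. Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. *STOC*, 2023.

[KKTY21] M. Kapralov, R. Krauthgamer, J. Tardos, and Y. Yoshida. Spectral hypergraph sparsifiers of nearly linear size. *FOCS*, 2021.

[KLP25] S. Khanna, H. Li, and A. Putterman. Near-optimal linear sketches and fully-dynamic algorithms for hypergraph spectral sparsification. *STOC*, 2025.

[KP12] M. Kapralov and R. Panigrahy. Spectral sparsification via random spanners. *ITCS*, 2012.

[KP25] R. Krauthgamer and N. Petruschka. Lipschitz decompositions of finite $\ell_p$ metrics. *SoCG*, 2025.

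[KX16] I. Koutis and S. C. Xu. Simple parallel and distributed algorithms for spectral graph sparsification. *ACM Trans. Parallel Comput.*, 2016.

[Lee23] J. R. Lee. Spectral hypergraph sparsification via chaining. *STOC*, 2023.

[LLR95] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

[LZ26] C. Liu and Y. Zhang. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074, 2026.

[MN15] M. Mendel and A. Naor. Expanders with respect to Hadamard spaces and random graphs. *Duke Math. J.*, 2015.

[OST23] K. Oko, S. Sakaue, and S. Tanigawa. Nearly tight spectral sparsification of directed hypergraphs. *ICALP*, 2023. arXiv:2204.02537.

[Qua24] K. Quanrud. Quotient sparsification for submodular functions. *SODA*, 2024.

[SY19] T. Soma and Y. Yoshida. Spectral sparsification of hypergraphs. *SODA*, 2019.
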